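# An Equational Hierarchy of Rational Recurrences

Claude

*Autonomous unpublished manuscript*

## Abstract

Merrill et al. (2020) classify recurrent encoders by their space complexity and by whether they are rational, that is, computable by weighted finite automata. We determine how these two properties interact. For a rational encoder with real weights, each of the space bounds $O(1)$, $O(\log n)$ and $o(n)$ is equivalent to one explicit word identity in two variables. For weights in $\mathbb Q$, it follows that the class of a given encoder can be computed in PSPACE. Our main theorem concerns logarithmic space, the memory of a saturated LSTM. A rational encoder has $O(\log n)$ space exactly when it is an exponential polynomial in finitely many counts of regular patterns. This characterizes the languages that such encoders recognize with any decoder. Outside that class, rationality can cost exponentially more memory: balanced parentheses take $O(\log n)$ bits in an LSTM and $\Theta(n)$ bits in every rational encoder.

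## 1 Introduction

| Space | First identity that holds | Example of what the state stores |
|---|---|---|
| $\Theta(n)$ | none | the input |
| above $\log n$, and $O(n/\log^{(k)}n)$ for some $k$ | Thue–Morse | a multiset of block lengths |
| $\Theta(\log n)$ | Prouhet | pattern counts (the only possibility) |
| $\Theta(1)$ | periodicity | a finite state |

*Figure 1: The space hierarchy of rational encoders. Identities are tested from the bottom up, and $\log^{(k)}$ is the $k$-fold logarithm.*

Linear recurrences can be evaluated in parallel, and a basic question about them is what they give up in exchange. Peng et al. (2018) observed that their states are computed by weighted finite automata (WFAs), and called them **rational**. Over a finite alphabet, the term covers the recurrent state of one QRNN, Mamba or DeltaNet layer, whether or not the gates are saturated.

Merrill et al. (2020) arranged encoders along two axes, rationality and space. They showed that counter machines that cannot inspect their counters are rational, while the saturated LSTM (s-LSTM) is not. They also noted that a WFA can store its whole input, and suggested looking for stronger rational architectures. This leaves the central cell of their hierarchy undescribed: *what can a rational recurrence do with the memory of an LSTM?* Later comparisons bound circuit complexity or numerical precision (Merrill et al., 2026; Zubić et al., 2026). Space is a different measure, since an encoder with few states may hold very large numbers.

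In algebra, the same measure is the growth of a matrix semigroup. A finitely generated matrix *group* has polynomial growth if it is virtually nilpotent, and exponential growth otherwise (Milnor, 1968; Wolf, 1968; Tits, 1972). Singular matrices, which are how a recurrence forgets, permit intermediate growth (Okniński, 1993; Lavrik-Männlin, 2001; Nathanson, 2006). Finiteness is decidable (Mandel and Simon, 1977), and the growth of the *entries* of integer matrices is understood (Schützenberger, 1962; Bell et al., 2016). We know of no published normal form or algorithm for polynomial growth of the *number* of matrices.

**State expressiveness** We prove the classification in Figure 1. The main result, Theorem 5, shows that logarithmic space is equivalent both to one identity and to a normal form built from counts. It is a converse to the result that restricted counter machines are rational: counting is all that a log-space rational encoder can do. Theorems 6 and 7 locate the upper boundary on the scale of iterated logarithms. They give a quantitative form, in characteristic zero, of an alternative that Cedó and Okniński (2007) conjectured and proved in dimension at most four. Theorem 8 turns the identities into an algorithm.

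**Language expressiveness** A language can be decoded from a log-space rational encoder exactly when membership depends on finitely many pattern counts. Simple log-space languages fall outside this class. For two of them we find the optimal rational space, $\Theta(\sqrt n)$ and $\Theta(n)$.

**Roadmap** Section 2 defines the counts and the identities. Section 3 develops the hierarchy, and Section 4 adds decoders. The longer proofs are in the appendices.

## 2 Building Blocks

### 2.1 Encoders and Space

Let $F$ be a field of characteristic zero, such as $\mathbb Q$ or $\mathbb R$. A *rational encoder* is a function $f:\Sigma^*\to F^k$ of the form $f(w)=\alpha\mu(w)\beta$, where $\mu:\Sigma^*\to F^{d\times d}$ is a monoid morphism. For $k=1$ it is a *rational series*. There are finitely many weights, so we assume that $F$ is finitely generated over $\mathbb Q$. We write $\overline F$ for its algebraic closure.

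We take $f\ne0$ and $d$ minimal. Then the rows $\alpha\mu(x)$ with $|x|<d$ span $F^d$, and $\mu(w)=\mu(w')$ iff $f(xwy)=f(xw'y)$ for all $x,y$. See Berstel and Reutenauer (2011) for these facts and for the closure properties of rational series.

**Definition 1** (Space). The *space* of $f$ is $s(n)=\log_2|\{\alpha\mu(w):|w|\le n\}|$. Its *growth* is $\gamma(n)=|\{\mu(w):|w|\le n\}|$.

Thus $s$ is the measure of Merrill et al. (2020), applied to one choice of weights.

**Lemma 1.** *We have $s(n)\le\log_2\gamma(n)\le d\,s(n)+O(1)$. If $s$ is unbounded, then $s(n)\ge\log_2(n+1)$.*

*Proof.* The matrix $\mu(w)$ is determined by $d$ states $\alpha\mu(xw)$ with fixed $|x|<d$. One more symbol multiplies the number of states by at most $|\Sigma|+1$. If some length adds no new state, no later length does. ∎

### 2.2 Counts

**Definition 2** (Count). For regular languages $L_0,\dots,L_j$, the *pattern count* of $w$ is the number of factorizations $w=w_0\cdots w_j$ with $w_i\in L_i$. A *count* is an integer linear combination of pattern counts.

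**Theorem 1** (Schützenberger, 1962; see Colcombet et al., 2023). *The counts are exactly the integer-valued rational series bounded by a polynomial in $|w|$.*

So counts are closed under products, and they include the counters of every $(\Sigma\times Q)$-restricted counter machine.

**Definition 3** (Counting function). A *counting function* is a finite sum of terms
$$c\,P(w)\,\lambda_1^{\ell_1(w)}\cdots\lambda_j^{\ell_j(w)},$$
where $P,\ell_1,\dots,\ell_j$ are counts and $c,\lambda_1,\dots,\lambda_j\in\overline F^{\times}$.

A rational series is *Pólya* if its nonzero values lie in a finitely generated multiplicative group.

**Theorem 2** (Bell and Smertnig, 2021, Theorems 1.1–1.2). *For a rational series over a field, the following are equivalent:*

- *It is Pólya.*
- *Inverting its nonzero values gives a rational series.*
- *It has the form $\prod_i\lambda_i^{\ell_i(w)}$ on a regular language, with counts $\ell_i$, and is zero elsewhere.*

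*Over one letter (Pólya, Benzaghou, Bézivin), such a series is eventually geometric on each residue class of some modulus.*

### 2.3 Identities

Call $N\ge d$ *admissible* if, for every $w$, the nonzero eigenvalues of $\mu(w)^N$ generate a torsion-free group.

**Lemma 2.** *An admissible $N$ exists. Over $\mathbb Q$, one may take $N=((d+1)!)^2$.*

*Proof.* Let $\Gamma$ be generated by the nonzero eigenvalues of $\mu(w)$, and let $q$ be the order of its cyclic torsion subgroup. It suffices that every such $q$ divide $N$. Only finitely many roots of unity have degree at most $d!$ over $F$, which proves the first claim.

Over $\mathbb Q$, the Galois group of the eigenvalues has order dividing $d!$. So if a prime power $p^j$ divides $q$, then $p^{j-1}\mid d!$. Suppose also that $p>d$. By Maschke's averaging argument, the torsion of $\Gamma\otimes\mathbb Z_p$ splits off as a Galois module. Hence $\Gamma$ maps equivariantly onto the $p$th roots of unity. Some eigenvalue then has at least $p-1$ conjugates, so $p\le d+1$. Thus $q\mid d!\,(d+1)!$. ∎

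Fix an admissible $N$. An identity in variables $\mathsf x,\mathsf y$ *holds* if its two sides have equal images under $\mu$ whenever words are substituted for the variables. We use three identities.

**Periodicity** This is $\mathsf x^N=\mathsf x^{2N}$.

**Prouhet** Put $u=\mathsf y^N$, $z=(\mathsf xu)^N$ and $K=d^3$. Define
$$U_0(m)=zu^m,\qquad V_0(m)=zu^{m+1},$$
$$U_{k+1}(m)=U_k(m)V_k(m+1),\qquad V_{k+1}(m)=V_k(m)U_k(m+1).$$
The identity is $U_K(0)\,z=V_K(0)\,z$.

Record each block $zu^m$ as a monomial $X^m$. By induction, the blocks of $U_K(0)$ and $V_K(0)$ have difference $(1-X)^{K+1}$ and sum $(1+X)^{K+1}$. The recursion adapts Prouhet's (1851) construction of equal power sums.

**Thue–Morse** Let $T_0(p,q)=p$ and $T_{k+1}(p,q)=T_k(p,q)T_k(q,p)$, and write $T=T_d$. Start from $W_0=\mathsf x$ and $W'_0=\mathsf y$. With $p=W_kW_k'W_k$ and $q=W_kW_k'W_k'W_k$, put
$$W_{k+1}=T(p^N,q^N),\qquad W'_{k+1}=T(q^N,p^N).$$
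The identity is $W_{d+1}=W'_{d+1}$.

In each identity the two sides are distinct words. So all three fail if $\mu(\Sigma^*)$ contains a *free pair*, meaning two matrices that freely generate a semigroup. A free pair also gives $s(n)=\Theta(n)$.

Nilpotent groups of class at most $d$ satisfy $T(p,q)=T(q,p)$ (Mal'cev, 1953). This follows by induction on the class, since two elements that agree modulo the center commute.

### 2.4 Groups Inside an Encoder

The *rank* of a word is the rank of its matrix. A word $w$ is *stable* if $w$ and $ww$ have equal rank. Every $w^j$ with $j\ge d$ is stable.

Let $z$ have rank $r\ge1$. Factor $\mu(z)=CR$ with $C\in F^{d\times r}$ and $R\in F^{r\times d}$, and put $g_z(w)=R\mu(w)C$. Then
$$\mu(zw_1zw_2\cdots zw_jz)=C\,g_z(w_1)\cdots g_z(w_j)\,R.\tag{1}$$
The left side determines the product in the middle. Since $g_z(vzw)=g_z(v)g_z(w)$, the invertible matrices $g_z(w)$ form a semigroup $S_z$. When $S_z$ is nonempty, its Zariski closure in $GL_r(\overline F)$ is a group $G_z$, whose identity component $G_z^\circ$ has finite index.

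We use two standard facts about algebraic groups in characteristic zero.

- If the eigenvalues of an invertible matrix generate a torsion-free group, the closure of its powers is connected.
- A connected nilpotent matrix group has a basis in which all elements are block diagonal, with blocks $\chi_iJ_i$. Here $\chi_i$ is a scalar and $J_i$ is upper unitriangular. In particular, its class is at most $r$.

The eigenvalues of $g_z(w)\in S_z$ are the nonzero eigenvalues of $\mu(wz)$. Hence $g^N\in G_z^\circ$ for all $g\in S_z$.

**Theorem 3** (Okniński and Salwa, 1995). *A finitely generated semigroup of invertible matrices with no free pair generates a virtually nilpotent group.*

**Lemma 3.** *If $\mu(\Sigma^*)$ has no free pair, then every $G_z^\circ$ is nilpotent.*

*Proof.* By (1), $S_z$ has no free pair. So any $g_0,\dots,g_r\in S_z$ generate a virtually nilpotent group. Their $N$th powers lie in the identity component of its closure, and therefore $[g_0^N,\dots,g_r^N]=1$. This equation extends to $G_z$ by density, and $N$th powers are dense in $G_z^\circ$. ∎

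For a word $v$ of rank $r$, the exterior power $\Lambda^r\mu(v)$ has rank one. Write it as a column times a row, $c_v\rho_v$. If $v'$ also has rank $r$, then $vv'$ has rank $r$ iff $\rho_vc_{v'}\ne0$. By Cauchy–Binet,
$$\det g_z(w)=\operatorname{tr}\big(\Lambda^r\mu(z)\,\Lambda^r\mu(w)\big).\tag{2}$$

**Lemma 4.** *For each $r\ge1$ there is a finite set $Z_r$ of rank-$r$ words such that every stable $v$ of rank $r$ has $g_z(v)$ invertible for some $z\in Z_r$.*

*Proof.* Choose $Z_r$ so that its exterior powers span those of all rank-$r$ words. Since $\operatorname{tr}\big((c_v\rho_v)^2\big)\ne0$, the right side of (2) with $w=v$ cannot vanish for all $z\in Z_r$. ∎

## 3 State Expressiveness

We now go through Figure 1 from the bottom up. Apart from the passage between space and growth, the arguments concern only $\mu$. They therefore apply to every finitely generated matrix monoid in characteristic zero.

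### 3.1 Finite Space

The first level restates a classical result.

**Theorem 4.** *We have $s(n)=O(1)$ iff the periodicity identity holds.*

*Proof.* If $\mu(\Sigma^*)$ is finite, then $\mu(w)^N$ has finite order on its range. By admissibility it is also unipotent there, so it is idempotent. Conversely, a finitely generated matrix semigroup in which every element has finitely many powers is finite (McNaughton and Zalcstein, 1975). ∎

### 3.2 Logarithmic Space Is Counting

**Theorem 5.** *For a rational encoder $f$, the following are equivalent.*

1. *$s(n)=O(\log n)$.*
2. *The Prouhet identity holds.*
3. *Every coordinate of $f$ is a counting function.*

Appendix A proves that (2) implies (3). The identity only constrains highly repetitive strings, and the work there is to obtain a formula for all strings.

*Proof that (3) implies (1).* Only finitely many counts $P$ occur in $f$. Each is rational, so the function $y\mapsto P(wy)$ is determined by its values at finitely many fixed $y$. These values are integers of polynomial size. Hence there are polynomially many functions $y\mapsto f(wy)$ with $|w|\le n$, and these correspond to the states. ∎

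*Proof that (1) implies (2).* The growth is polynomial, so there is no free pair. Substitute words for $\mathsf x,\mathsf y$, and form $u$ and $z$ as in Section 2.3. We may assume $\mu(z)\ne0$. Put $g(m)=g_z(u^m)$ for $m\ge0$. Since $z$ is stable, $g(0)$ is invertible.

The nonzero eigenvalues of $\mu(u)$ generate a torsion-free group $\Gamma$. Let $\mathcal E$ be the ring of sequences $\sum_{\lambda\in\Gamma}P_\lambda(m)\lambda^m$, where the sum is finite and the $P_\lambda$ are polynomials. It is a Laurent polynomial ring over $\overline F[m]$. So it is a domain, and its units are the sequences $c\lambda^m$ with $c\ne0$. Because $u$ is stable and $z$ ends in $u$, the entries of $g(m)$ belong to $\mathcal E$, with all $\deg P_\lambda<d$.

*The scalar parts are geometric.* If $\det g$ took $j$ multiplicatively independent values, (1) would give $\gamma(n)=\Omega(n^j)$. So its nonzero values generate a group of finite rank. This group is finitely generated, since $F^\times$ is the product of a finite group and a free abelian group. By Theorem 2 and the torsion-freeness of $\Gamma$, $\det g$ is a unit of $\mathcal E$. In particular, every $g(m)$ lies in $G_z$.

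The set $\{g(m)\}$ is irreducible because $\mathcal E$ is a domain. Also $g(0)\in G_z^\circ$, because $z$ is an $N$th power. So every $g(m)$ lies in $G_z^\circ$. By Lemma 3 it has blocks $\chi_i(m)J_i(m)$ in a fixed basis. Each $\chi_i\in\mathcal E$ divides $\det g$, so it is geometric. The entries of $J=J_i$ then lie in $\mathcal E$, again with coefficients of degree less than $d$.

*The unitriangular parts are polynomial.* Suppose not, and let $a(m)$ be a non-polynomial entry of $J$ nearest the diagonal. It involves a base $\theta\ne1$, which has infinite order. Choose an absolute value with $|\theta|>1$. One exists by Kronecker's theorem if $\theta$ is algebraic, and by a complex embedding otherwise.

Let $t$ be the order of the minimal recurrence of $a$, and put $b(m)=\max_{j<t}|a(m+j)|$. The recurrence gives $b(m+1)=O(b(m))$. Also $b(m)=\Omega(|\theta|^m)$, since $\theta^m$ is a fixed linear combination of $a(m),\dots,a(m+t-1)$. So among $|a(0)|,\dots,|a(M)|$ there are $\Omega(M)$ nonzero values, each at least three times the previous one. The corresponding terms have distinct subset sums.

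For $A\subseteq\{0,\dots,M\}$, multiply the $J(m)$ with $m\in A$ in increasing order. The chosen entry of the product is $\sum_{m\in A}a(m)$ plus a correction built from entries nearer the diagonal. Those entries are polynomials. So the correction lies in a fixed finitely generated additive group, has coordinates of size $M^{O(1)}$, and takes $M^{O(1)}$ values. By (1), words of length $O(M^2)$ give $2^{\Omega(M)}$ matrices, a contradiction.

*The identity follows.* Evaluate $U_k$ and $V_k$ with $g(m)$ in place of $zu^m$. The scalar parts agree for $k\ge1$, since $\chi_i(m)\chi_i(m+2)=\chi_i(m+1)^2$.

Unitriangular polynomial matrices whose $j$th superdiagonal has degree at most $jd$ form a group that is closed under shifts of $m$. In this group, put $D_k(m)=V_k(m)^{-1}U_k(m)$. Then
$$D_{k+1}(m)=D_k(m+1)^{-1}\,V_k(m+1)^{-1}D_k(m)V_k(m+1).$$
Suppose the first $j-1$ superdiagonals of $D_k$ vanish. Then so do those of $D_{k+1}$, and the $j$th is replaced by its finite difference, up to sign. It vanishes after $jd+1$ steps. Since $\sum_{j=1}^{d-1}(jd+1)\le K$, we get $D_K=I$. Equation (1) completes the proof. ∎

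### 3.3 Linear Space

**Theorem 6.** *If the Thue–Morse identity fails, there is a free pair and $s(n)=\Theta(n)$. If it holds, then $s(n)=O(n/\log^{(k)}n)$ for some $k$.*

Okniński and Salwa (1995) showed that the absence of free pairs implies some identity. The algorithm below needs an explicit one.

*Proof.* Suppose there is no free pair, and substitute words for $\mathsf x,\mathsf y$. The ranks of $W_0,\dots,W_{d+1}$ do not increase. So $W_k$ and $W_{k+1}$ have the same rank for some $k\le d$. If this rank is zero, then $\mu(W_{k+1})=\mu(W'_{k+1})=0$.

Otherwise take $z=W_k$, and put $P=g_z(W_k')g_z(\epsilon)$ and $Q=g_z(W_k'W_k')g_z(\epsilon)$. The equality of ranks makes all these factors invertible, and
$$\mu(W_{k+1})=C\,T(P^N,Q^N)\,g_z(\epsilon)^{-1}R.$$
The formula for $W'_{k+1}$ exchanges $P$ and $Q$. By Lemma 3 the two matrices are equal. Equality persists at later stages, where $p$ and $q$ evaluate to powers of one matrix. This proves the first claim.

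If the identity holds, there is no free pair. Appendix B derives the space bound from this. ∎

The dependence on $k$ cannot be removed, as Appendix B also shows.

**Theorem 7.** *For every $k\ge1$, some integer-valued rational series has space that is both $o(n)$ and $\Omega\big(n/(\log^{(k)}n)^2\big)$.*

### 3.4 Placing an Encoder

**Theorem 8.** *Given a rational encoder with weights in $\mathbb Q$, its row in Figure 1 can be computed in PSPACE.*

*Proof.* Minimize the encoder in polynomial time, and take $N$ from Lemma 2. By Lemma 1 and Theorems 4–6, it suffices to test the three identities. Each has length at most $B=2^{\mathrm{poly}(d)}$, and can be evaluated with $\mathrm{poly}(d)$ matrix multiplications.

A polynomial of degree at most $B$ in the entries of $\mu(w)$ is a rational series of dimension at most $B'=(B+1)^{d^2}$. If it is nonzero, it is nonzero on a word shorter than $B'$. Apply this to each variable in turn. An identity that fails must then fail on two words shorter than $B'$.

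After clearing denominators, the discrepancy has a nonzero integer entry with at most exponentially many bits. So some prime with polynomially many bits divides neither that entry nor the denominators of the weights. Guess the prime. Then guess the two words one symbol at a time, keeping only their matrices modulo the prime, and evaluate the identity. Failure modulo the prime certifies failure over $\mathbb Q$. Savitch's theorem removes the nondeterminism. ∎

Testing identities modulo a guessed number is also the method used for determinizability in arXiv:2612.22120.

## 4 Language Expressiveness

An encoder $f$ *decides* a language $L$ if some function of $f(w)$ tells whether $w\in L$. The decoder is unrestricted. Linear space always suffices, since a WFA can read its input as a numeral.

### 4.1 Arbitrary Decoder

**Theorem 9.** *A language is decided by a rational encoder with $O(\log n)$ space iff membership is a function of finitely many pattern counts.*

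*Proof.* By Theorem 5, finitely many pattern counts determine the output of any such encoder. Conversely, a tuple of pattern counts is itself such an encoder. ∎

At this level, then, real weights, unsaturated gates and dense transition matrices recognize nothing beyond what integer counting does.

### 4.2 Case Study: $a^nb^n$

Merrill et al. (2020) prove that no saturated QRNN decides $a^nb^n\Sigma^*$. A better rational encoder does, because the lengths of the first two runs are counts. Allowing a prefix as well defeats the entire class.

**Corollary 1.** *No rational encoder with $O(\log n)$ space decides whether its input has a factor $\#a^nb^n\#$ with $n\ge1$.*

*Proof.* In the Prouhet identity, put $\mathsf x=\#a^{N(K+2)}$ and $\mathsf y=b$. Only the block $zu^{K+1}$ produces a matching factor. That block occurs on exactly one side. ∎

### 4.3 The Cost of Rationality

Let $L_{\rm first}$ consist of the strings $a^{m_0}\#\cdots a^{m_j}\#$ with $m_i\le m_0$ for all $i$. A non-rational encoder decides it by storing two lengths and a flag.

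**Theorem 10.** *The optimal space of a rational encoder deciding $L_{\rm first}$ is $\Theta(\sqrt n)$.*

*Proof.* Choose $z$ of least rank in $(a^*\#)^+$. For $A=\{m_1<\dots<m_j\}\subseteq(|z|,M]$, put
$$w_A=za^{m_1}\#z\cdots za^{m_j}\#z.$$
Take $w_\emptyset=z$ and $\max\emptyset=|z|$. If $A$ and $B$ have different maxima, a prefix $a^t\#$ separates $w_A$ from $w_B$, so $\mu(w_A)\ne\mu(w_B)$. In particular $\mu(z)\ne0$. By minimality of rank, every $g_z(a^m\#)$ is invertible.

Now suppose that $\mu(w_A)=\mu(w_B)$ with $A\ne B$. By (1), we can cancel common largest elements until the maxima differ, a contradiction. So there are $2^{M-|z|}$ matrices at length $O(M^2)$.

For the upper bound, encode the format, $m_0$, and $\prod_i(2^{m_i+7}-1)$. By Zsigmondy's theorem, every integer above $6$ is the order of $2$ modulo some prime. So the product determines $\max_im_i$. The state depends only on $m_0$, the current block, and the multiset of completed blocks. There are $2^{O(\sqrt n)}$ such multisets, by the standard bound on integer partitions. ∎

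Let $h(w)=\#_a(w)-\#_b(w)$. Dyck-1 consists of the strings with $h=0$ whose prefixes all have $h\ge0$. An s-LSTM decides it with two cells, and hence in logarithmic space. The first cell holds $h$. The second increments when $b$ is read while the first is at most zero. The decoder checks that $\tanh c_1+2\tanh c_2<1/2$.

**Theorem 11.** *Every rational encoder deciding Dyck-1 has space $\Theta(n)$.*

*Proof.* Otherwise there is no free pair. Take $z$ of least rank and an integer $t>|z|$. Choose $i,j$ with $h(za^i)=t$ and $h(zb^j)=-2t$. Put $X=(za^i)^N$ and $Y=(zb^j)^N$. Then
$$\mu(T(X,Y)z)=\mu(T(Y,X)z).$$
This is immediate if $\mu(z)=0$. Otherwise every $g_z(w)$ is invertible, and it follows from (1) and Lemma 3.

Both words are sequences of pairs $XY$ or $YX$, followed by $z$. One has last pair $XY$, and the other has last pair $YX$. Each pair lowers the height by $Nt$, for a total of $H=2^{d-1}Nt$.

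A pair $XY$ never goes below its final height. A pair $YX$ goes below its final height by at least $Nt$ and at most $Nt+|z|$. So the word with last pair $XY$ stays at or above $-H-|z|$, while the other reaches $-H-Nt$. Add the prefix $a^{H+|z|}$ and the suffix $b^{|z|+h(z)}$. Exactly one of the resulting strings is in Dyck-1, yet their encodings agree. ∎

## 5 Conclusion

Three identities locate a rational encoder in the space hierarchy, and they can be tested in polynomial space. With the memory of an s-LSTM, the strongest rational encoders are pattern counters. They improve on the saturated QRNN, but no choice of weights or decoder lets them match the LSTM.

These results concern exact states and a single rational layer. We have not determined which rates occur in the intermediate row of Figure 1, or whether the PSPACE bound is optimal.

## A From the Prouhet Identity to Counts

Assume that the Prouhet identity holds. There is then no free pair, so Lemma 3 applies. We show that every entry of $\mu$ is a counting function.

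### A.1 Pumping One Factor

**Lemma 5.** *Fix words $z,x,v,y$ with $\mu(z)\ne0$, and put $g(m)=g_z(xv^{Nm}y)$ for $m\ge1$.*

1. *If $\det g(m)\ne0$ for all large $m$, the nonzero values of $\det g$ lie in a finitely generated group.*
2. *If every $g(m)$ lies in $G_z^\circ$, its unitriangular parts are polynomial in $m$.*

*Proof.* For $j\ge1$, substitute $\mathsf x=yzxv^{N(j-1)}$ and $\mathsf y=v$. Multiply the identity by $zxv^{Nj}$ on the left and by $yz$ on the right. By (1),
$$\prod_i g(j+m_i)=\prod_i g(j+m_i').\tag{3}$$
The two lists do not depend on $j$, and $\sum_iX^{m_i}-\sum_iX^{m_i'}=(1-X)^{K+1}$.

Take determinants in (3). For large $j$, this expresses $\det g(j+K+1)$ as a product of integer powers of the preceding $K+1$ values. The first claim follows.

For the second, induct on the distance of an entry from the diagonal. By (3), its $(K+1)$st finite difference is a fixed polynomial in shifts of entries nearer the diagonal. That difference is therefore polynomial in $j$, and so is the entry. ∎

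### A.2 Eigenvalues

We pass from pumped words to all words by deleting factors. The idea is the depumping argument of Jecker et al. (2024) for polynomially ambiguous WFAs. See arXiv:2612.22120 for related tests on general WFAs over $\mathbb Q$.

Call a matrix $A$ *clean* if $\operatorname{rank}A=\operatorname{rank}A^2$ and no quotient of two distinct nonzero eigenvalues is a root of unity.

**Lemma 6.** *Let $\nu$ be a morphism from $\Sigma^*$ to square matrices over $F$. Every sufficiently long word has a factor $pvq$, with $v\ne\epsilon$, such that $\nu(pvq)$ and $\nu(pq)$ are clean and have the same row and column spaces.*

*Proof.* By König's lemma, it suffices to find such a factor in any infinite word. Let $A_{ij}$ be the matrix of the factor between cuts $i<j$. By Ramsey's theorem, we may keep infinitely many cuts, renumbered $0,1,2,\dots$, so that all $A_{ij}$ have the same rank $r$. The case $r=0$ is immediate.

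Since $A_{ik}=A_{ij}A_{jk}$, the column space of $A_{ij}$ depends only on $i$, and its row space only on $j$. Write $A_{0j}=C_0R_j$ as a rank factorization. Then $R_iA_{ij}=R_j$ for $0<i<j$. It follows that $A_{ij}=C_iR_j$ with $C_i$ independent of $j$, and that $R_iC_i=I$.

For an $r\times r$ matrix $X$ with eigenvalues $\lambda_1,\dots,\lambda_r$, put
$$\Delta(X)=\det X\,\prod_\zeta\prod_{a,b}(\lambda_a-\zeta\lambda_b).$$
Here $\zeta\ne1$ ranges over the finitely many roots of unity of degree at most $r^2$ over $F$. This is a polynomial in $X$, and $\Delta(I)\ne0$. Cuts $0<i<j<k<l$ give the required $p,v,q$ if
$$\Delta(R_lC_i)\,\Delta(R_jC_kR_lC_i)\ne0.$$

The left side is a polynomial $Q(\xi_i,\xi_j,\xi_k,\xi_l)$ in the points $\xi_i=(C_i,R_i)$. The Zariski closures of the tails $\{\xi_i:i\ge n\}$ stabilize at some set $Z$. Suppose $Q$ vanishes on all increasing quadruples. Taking closures in one argument at a time, from last to first, shows that $Q$ vanishes on $Z^4$. But $\xi_i\in Z$ for large $i$, and $Q(\xi_i,\xi_i,\xi_i,\xi_i)=\Delta(I)^2\ne0$. ∎

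**Lemma 7.** *Every series $\det g_z$ is Pólya. Moreover, one finitely generated group $\Gamma\le F^\times$ contains the product of the nonzero eigenvalues of every stable word.*

*Proof.* By (2), $e=\det g_z$ is a linear function of $\nu=\Lambda^r\mu$. Let $\nu(v)$ be clean, and consider $a(m)=e(xv^my)$ for $m\ge1$. This is an exponential polynomial in which no two bases differ by a root of unity. By the Skolem–Mahler–Lech theorem, it is zero or has finitely many zeros. Lemma 5(1) and Theorem 2 make it geometric on some progression. Since the bases stay distinct on any progression, $a(m)=c\lambda^m$ for all $m\ge1$.

If $c\ne0$, then $\lambda$ is a nonzero eigenvalue of $\nu(v)$. The exponential polynomial for $\nu(v)^m$, evaluated at $m=0$, is the idempotent with the row and column spaces of $\nu(v)$. So $c$ depends only on $x$, $y$ and those two spaces.

Apply Lemma 6 within a prefix of bounded length of any long word. We obtain
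$$e(x\,pvq\,y)=c\lambda,\qquad e(x\,pq\,y)=c\lambda',$$
with the same $c$. When $c\ne0$, both $\lambda$ and $\lambda'$ come from a fixed finite set of nonzero elements. Induction on length shows that $e$ is Pólya.

For stable $v$ of rank $r\ge1$, the product of the nonzero eigenvalues is $\rho_vc_v$. With $z\in Z_r$ from Lemma 4, it equals $\det g_z(vv)/\det g_z(v)$. Only finitely many $z$ are needed. ∎

### A.3 Counting Inside the Groups

The next lemma is Schützenberger's argument, stated over our fields.

**Lemma 8.** *Let $e$ be a rational series over a finitely generated field of characteristic zero. Suppose each sequence $e(xv^my)$ is eventually polynomial on every residue class of some modulus. Then $e$ is a linear combination of counts over the algebraic closure.*

*Proof.* Let $\nu$ be a minimal representation of $e$. The sequence $\operatorname{tr}\nu(v)^m$ is a linear combination of sequences $e(xv^my)$. So every nonzero eigenvalue of $\nu(v)$ is a root of unity. Their degrees are bounded, so only finitely many occur.

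Put $\nu$ in block triangular form with absolutely irreducible diagonal blocks. Each diagonal block has finitely many traces and, by Burnside's theorem, spans its full matrix algebra. The trace form is nondegenerate, so the block takes finitely many values.

Write $\nu(\sigma)=D(\sigma)+B(\sigma)$, where $D$ is the block diagonal part. Then $\nu(w)$ is the sum of the terms
$$D(w_0)B(\sigma_1)D(w_1)\cdots B(\sigma_j)D(w_j)$$
over factorizations $w=w_0\sigma_1w_1\cdots\sigma_jw_j$ with $j$ less than the dimension. Since $D$ is a morphism onto a finite monoid, its fibers are regular. Grouping the terms by the $\sigma_i$ and the $D(w_i)$ gives pattern counts. ∎

By Cassels (1976), for infinitely many primes $p$ there is an embedding $F\to\mathbb Q_p$ that sends a prescribed finite set of nonzero elements to units. Choose $p>d!+1$ so that the entries of $\mu$ lie in $\mathbb Z_p$ and $\Gamma$ consists of units. All eigenvalues are then integral. By Lemma 7 applied to $w^d$, every nonzero eigenvalue of every $\mu(w)$ is a unit.

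Let $\varphi=\mu\bmod p$, a morphism to a finite monoid. For an idempotent $E$ in its image, put $L_E=\varphi^{-1}(E)$ and $r=\operatorname{rank}E$. Set $D=2^d$.

**Lemma 9.** *Every word in $L_E^D$ has rank $r$. If $r\ge1$ and $z\in L_E^D$, then $g_z(w)$ is invertible for all $w\in L_E$. The entries of $g_z(w)$ and $g_z(w)^{-1}$, extended by zero outside $L_E$, are counting functions.*

*Proof.* For $w\in L_E$, the characteristic polynomial of $\mu(w)$ reduces to $X^{d-r}(X-1)^r$. So $\mu(w)$ has exactly $r$ nonzero eigenvalues, all congruent to $1$. They generate a torsion-free group. Indeed, a nontrivial root of unity congruent to $1$ has degree at least $p-1>d!$ over $\mathbb Q_p$.

The semigroup $\Lambda^{r+1}\mu(L_E)$ consists of nilpotent matrices of size at most $D$. By Levitzki's theorem, any product of $D$ of them is zero. So words in $L_E^D$ have rank at most $r$, and reduction modulo $p$ gives equality.

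Applying this to $zwz$ shows that $g_z(w)$ is invertible. Its eigenvalues are the nonzero eigenvalues of $\mu(wz)$, so $g_z(w)\in G_z^\circ$. Over a finite extension of $F$, write its blocks as $\chi_i(w)J_i(w)$.

Each $\chi_i$, restricted to $L_E$, is rational. So is $1/\det g_z$, by Lemma 7 and Theorem 2. Multiplying it by the other diagonal entries shows that $1/\chi_i$ is rational. By Theorem 2 again, $\chi_i$ and $1/\chi_i$ are counting functions.

The entries of $J_i$, extended by zero, are now rational. Membership of $xv^my$ in $L_E$ is eventually periodic in $m$. On each progression inside $L_E$, apply Lemma 5(2), replacing $v$ by a power and absorbing the offset into $x$. This verifies the hypothesis of Lemma 8. So the entries of $J_i$ are counting functions. The entries of $J_i^{-1}$ are polynomials in them. ∎

### A.4 Assembling the Word

Counting functions are closed under sums, products and restriction to regular languages.

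They are also closed under *selecting a factor*. Consider a regular set of factorizations $w_0|w_1|w_2$. The cross-section theorem (Eilenberg, 1974) gives a regular subset that keeps exactly one factorization of each word that has any. For a count $P$, the map $w\mapsto P(w_i)$, extended by zero, is rational, integer-valued and polynomially bounded. By Theorem 1 it is a count. Doing this for every count in Definition 3 proves the closure.

Call a regular language *good* if the entries of $\mu$, extended by zero outside it, are counting functions. Finite languages are good. The closure properties show that unions, concatenations and regular subsets of good languages are good.

Next let $Y\subseteq L_E$ be good. We claim that $Y^+$ is good. Products of fewer than $2D$ factors are covered by concatenation. If $r=0$, longer products have matrix zero. Otherwise fix $z\in L_E^D$ with $\mu(z)=CR$, and select a factorization $w=xvy$ with $x,y\in Y^D$ and $v\in Y^*$. Then
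$$\mu(w)=\mu(x)\,C\,g_z(x)^{-1}\,g_z(w)\,g_z(y)^{-1}R\,\mu(y).\tag{4}$$
To check (4), note that $\mu(x)$ has rank $r$, so $\mu(x)Cg_z(x)^{-1}R$ is a projection onto its column space. This projection fixes $\mu(w)$ from the left. Likewise, $Cg_z(y)^{-1}R\mu(y)$ fixes $\mu(w)$ from the right. Every factor in (4) consists of counting functions, by Lemma 9 and selection. This proves the claim.

Finally, put $Y_0=\Sigma$ and
$$Y_{j+1}=Y_j\cup Y_jY_j\cup\bigcup_E(Y_j\cap L_E)^+.$$
All these languages are good. The factorization forest theorem (Simon, 1990) states that $Y_j=\Sigma^+$ for some $j$. This completes the proof of Theorem 5. ∎

## B Sublinear Space

Call a function *small* if it is at most $2^{O(n/\log^{(k)}n)}$ for some $k$. Small functions are closed under finite sums, finite products and the substitution $n\mapsto2n$.

### B.1 Infinitely Many Generators

**Lemma 10.** *Let $X$ be an alphabet with positive integer weights, in which the number of letters of weight at most $n$ is small. Let $\eta$ be a morphism from $X^*$ to a virtually nilpotent group. Then the number of values of $\eta$ on words of total weight at most $n$ is small.*

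*Proof.* Take a normal nilpotent subgroup of finite index, of class at most $c$. Let $t_i$ be the representative of the coset of the $i$th prefix. Replacing the $i$th letter $x$ by $(t_{i-1},x)$, with value $t_{i-1}\eta(x)t_i^{-1}$, reduces the problem to this subgroup.

By the Magnus embedding $x\mapsto1+x$ of the free nilpotent group, $\eta(w)$ is determined by how often each word of length at most $c$ occurs as a subsequence of $w$.

Fix $0<\varepsilon<1/2$. We will choose thresholds $0=\tau_0<\dots<\tau_{c+1}$. At level $j\le c$, call a letter *light* if its weight is at most $\tau_j$, and *heavy* if its weight exceeds $\tau_{j+1}$. The *level-$j$ record* of $w$ lists:

- the heavy letters, in order;
- the weight of each gap before, between and after them;
- within each gap, the number of occurrences of each light subsequence of length at most $c$.

The letter weights of a word of length at most $c$ miss one of the $c+1$ intervals $(\tau_j,\tau_{j+1}]$. Its number of occurrences is determined by the record at that level. So the records together determine $\eta(w)$.

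Let $P=2^{O(\tau_j+1)}$ bound the number of light words of length at most $c$. Put
$$A_j=\sum_{\ell\ge0}(\ell+1)^{cP}2^{-\varepsilon\ell},\qquad\delta_j=\sum_{x\text{ heavy}}2^{-\varepsilon\operatorname{wt}(x)}.$$
Choose $\tau_{j+1}$ so that $A_j\delta_j\le1/2$. The sum of $2^{-\varepsilon\cdot\text{weight}}$ over all level-$j$ records is then at most $A_j\sum_i(A_j\delta_j)^i\le2A_j$. Hence at most $2A_j2^{\varepsilon n}$ records have weight at most $n$.

It remains to bound the constants. By hypothesis, at most $2^{\varepsilon m/2}$ letters have weight $m$, once $m$ exceeds a tower of exponentials of fixed height in $1/\varepsilon$. Beyond that point, $\delta_j=O(\varepsilon^{-1}2^{-\varepsilon\tau_{j+1}/2})$. Also $\log A_j=O(P\log(P/\varepsilon))$. By induction on $j$, all the $\tau_j$ and $A_j$ can be bounded by a tower in $1/\varepsilon$ of some fixed height $k$.

The logarithm of the number of values is therefore at most $(c+1)\varepsilon n$ plus a constant times this tower. Take $\varepsilon=1/\log^{(k+1)}n$. ∎

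### B.2 Proof of the Bound in Theorem 6

Assume there is no free pair. We show by downward induction on $r$ that the number of rank-$r$ matrices $\mu(w)$ with $|w|\le n$ is small. Rank zero is trivial.

Let $w$ have rank $r\ge1$. Repeatedly remove the shortest nonempty prefix of rank $r$. This gives *blocks* $u_1,\dots,u_m$ and a remainder that is empty or has higher rank. A block without its last letter is also empty or of higher rank. By induction, the numbers of block matrices and remainder matrices are small.

We group the blocks into boundedly many *pieces*. Starting at block $a$, take the largest $b$ for which $u_a\cdots u_b$ is stable, or $b=a$ if there is none. Continue from $b+1$. Let the pieces be $[a_k,b_k]$ for $k\le t$.

Write $c_i\rho_i=\Lambda^r\mu(u_i)$. The word $u_a\cdots u_b$ is stable iff $\rho_bc_a\ne0$. So maximality gives $\rho_{b_l}c_{a_k}=0$ for $l>k$. Since $w$ has rank $r$, we also have $\rho_{b_l}c_{a_{l+1}}\ne0$. The matrix $(\rho_{b_l}c_{a_{k+1}})$, indexed by odd $l,k<t$, is thus triangular and nonsingular. Its rank is at most $2^d$, so $t\le2^{d+1}+1$.

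It suffices to count the matrices of stable pieces $v$. By Lemma 4, we may fix $z\in Z_r$, with $\mu(z)=CR$, and assume that $g_z(v)$ is invertible. For each block matrix $B$ occurring in such a piece, fix a rank factorization $B=C_BR_B$. Fix also words $x_B,y_B$ for which
$$X_B=R\mu(x_B)C_B,\qquad Y_B=R_B\mu(y_B)C$$
are invertible. The text on either side of one occurrence supplies such words.

For consecutive block matrices $B,B'$, put
$$\eta(B,B')=X_BR_BC_{B'}X_{B'}^{-1}=(X_BR_BC_{B'}Y_{B'})(X_{B'}Y_{B'})^{-1}.$$
Both parenthesized factors lie in $S_z$. So $\eta(B,B')$ lies in $G_z$, which is virtually nilpotent by Lemma 3. A piece with block matrices $B_1,\dots,B_j$ satisfies
$$\mu(v)=C_{B_1}X_{B_1}^{-1}\,\eta(B_1,B_2)\cdots\eta(B_{j-1},B_j)\,X_{B_j}R_{B_j}.$$
Treat $(B,B')$ as a letter whose weight is the sum of the least lengths of blocks giving $B$ and $B'$. The middle product has weight at most $2n$, so Lemma 10 bounds the number of its values. The choices of $B_1$ and $B_j$ contribute a small factor. ∎

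### B.3 Proof of Theorem 7

Let $f_0(a^m)=m$. With two new symbols $\diamond,\#$ at each level, define
$$f_{k+1}(w_1\diamond w_1'\#\cdots w_j\diamond w_j'\#)=\prod_{i=1}^j\big(f_k(w_i)-f_k(w_i')\big),$$
and let $f_{k+1}$ vanish on other strings. This is the Kleene star of a rational series. So every $f_k$ is rational and integer-valued, with $|f_k(w)|\le2^{O(|w|)}$.

The state of $f_{k+1}$ is determined by the format, the states of $f_k$ in the current block, and the multiset of pairs of $f_k$-values in completed blocks. Apply Lemma 10 to the free abelian group on these pairs. By induction, the number of states is small, so the space is $o(n)$.

For the lower bound, let $v_k(n)$ count the values of $f_k$ on strings of length at most $n$. Products of distinct primes below $M$ are values of $f_1$ at length $O(M^2)$. Hence $\log v_1(n)=\Omega(n^{1/3})$.

Now let $k\ge1$, and let $m$ be least with $v_k(m)\ge n^3$. Inductively, $m=O(\log^3n)$. By pigeonhole, every prime below $n^3$ divides a nonzero difference of two of these values. Each difference has $O(m)$ prime factors. For large $n$, we can therefore choose $n^2$ differences, each with a prime factor dividing none of the earlier ones. They are multiplicatively independent.

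Any $j=\lfloor n/(2m+2)\rfloor$ of them fit in a string of length $n$. Thus $v_{k+1}(n)\ge\binom{n^2}{j}\ge n^j$, and
$$\log v_{k+1}(n)=\Omega\!\left(\frac{n\log n}{m}\right).$$
For $k=1$, this is $\Omega(n/\log^2n)$. For $k\ge2$, the bound on $v_k$ gives $m=O\big(\log n\,(\log^{(k)}n)^2\big)$. So $f_{k+1}$ has space $\Omega\big(n/(\log^{(k)}n)^2\big)$. ∎
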